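# How Much Isthmus Is Needed: Sharp Thresholds for Polynomial One-Step Flows on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean flow samples by jumping from time 0 to time 1. Yang et al. bound the error of this jump when training covers the whole *landing edge*, the set of jumps that end at time 1. If part of the edge is left out, zero residual fixes the jump only up to an arbitrary map. We determine the map selected by the stationary point of training in one setting: Gaussian source and data, polynomial fields of degree $N\to\infty$, and the unweighted population objective on finitely many intervals of the edge. For almost every covariance, a Green's function decides whether each principal direction is recovered, collapses to the mean, or explodes. The residual vanishes exponentially in every case. A strip $[0,\delta]$ recovers a direction of variance $\sigma^2$ when $\delta>2/(2+(1+\sigma^2)^{-1/2})$ and collapses it below this length, so strips of length at most $2/3$ yield the regression estimator. In a scalar linear model on a uniform strip below the threshold, training also diverges at a positive fraction of degrees, for every choice of basis. Yet an arbitrarily short interval centered on the middle of the edge recovers every direction.

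## 1. Introduction

Mean flows [2] learn jumps from a start time $r$ to an end time $t$, and one-step sampling uses the *corner* $(0,1)$. Yang et al. [1] showed that the placement of the training pairs decides whether the objective controls this jump. Their *isthmus* spreads pairs over the edge $t=1$, which bounds the one-step error by the residual. On a strip $r\in[0,\delta]$ with $\delta<1$, the true flow followed by any smooth map $G$ has zero residual.

That result lists the solutions available to training. It does not say which one training takes. The experiments in [1] find that supervision near the corner shrinks the samples, but the theory there allows expansion equally well. It also leaves open that a smooth model could extrapolate across the gap, in which case much less than the whole edge would do.

We answer these questions for polynomial models of Gaussian data trained on the landing edge. The true flow has two singularities at complex times, and the model must extrapolate across the untrained part of the edge. The outcome depends on which of the two is farther from the training set, as measured by the growth of polynomials.

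Within this setting, and for almost every covariance, we prove the following.

▷ **Criterion.** For samplers with a density on finitely many intervals, we compute the exponential growth or decay rate of the selected $G$ (Thm. 1). The position of the dominant gap determines the sign of the error.

▷ **Lower bound.** A strip must cover more than two thirds of the edge to retain any variance as $N\to\infty$, and no proper strip works for all variances (Cor. 1). Below the same threshold, a scalar linear model diverges at a positive fraction of degrees (Thm. 2).

▷ **Example.** A short interval centered at $r=1/2$ recovers the one-step map. Adding a strip at the corner makes it collapse directions of large variance (Cor. 2).

## 2. Related work

**Guarantees for flow maps.** Boffi et al. [3] bound the sampling error by the Eulerian loss. Shen et al. [4] and Nath et al. [5] prove that stop-gradient training converges in function space when the sampler has a positive density everywhere. The closest work is [1], which introduces the free map $G$ and reports that a linear model trained on a strip can diverge. We use the same edge-only training, identify $G$, and locate a threshold. The supplement of [1] is not public, so we compare with its main text.

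**Off-policy learning and extrapolation.** Off-policy temporal-difference learning can diverge [6, 7], and its fixed point can be arbitrarily inaccurate [8, 9]. Those results use worst-case instances. Here the model class is standard and the failure holds for almost every covariance. Our reduced equation is an instance of the tau method of Lanczos [10], with a boundary condition that may lie outside the region of fitting. The role of complex singularities goes back to Runge [11], and Bernstein ellipses govern least-squares extrapolation [12]. Our proofs use the classical tools of that subject.

## 3. Analysis

### 3.1 Polynomial flow maps on the landing edge

Let $x_0\sim\mathcal N(0,I_d)$ and $x_1\sim\mathcal N(m,\Sigma)$ be independent. Put $z_r=(1-r)x_0+rx_1$, $v_{\rm c}=x_1-x_0$ and $v(z,r)=\mathbb E[v_{\rm c}\mid z_r=z]$. A field $u(z,r)$ defines the jump $X=z+(1-r)u$ to time 1. Its target and residual are

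$$T=v_{\rm c}+(1-r)(\partial_zu\,v_{\rm c}+\partial_ru),\qquad R=\mathbb E[u-T\mid z_r]=-(\partial_r+v\cdot\nabla)X .$$

The model $\mathcal M_N$ consists of all polynomial fields of total degree at most $N$ in $(z,r)$. This is the function space of the polynomial kernel. With $r\sim\pi$, a field $u\in\mathcal M_N$ is *stationary* if the expected stop-gradient update vanishes:

$$\mathbb E[\phi\cdot(u-T)]=0\qquad\text{for all }\phi\in\mathcal M_N. \tag{1}$$

The problem is invariant under rotations, so we take $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. "Almost every covariance" refers to Lebesgue measure on the $\sigma_i>0$.

Throughout, the *training set* $E\subset[0,1]$ is a finite union of nondegenerate closed intervals. The sampler $\pi$ has a density that is positive almost everywhere on $E$ and zero elsewhere, and it may also have finitely many atoms in $[0,1]$.

Let $\mathcal P_k$ denote the polynomials in $r$ of degree at most $k$. For a direction of variance $\sigma^2$, define

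$$Q(r)=(1-r)^2+\sigma^2r^2,\qquad Lf=Qf'+\tfrac12Q'f=\sqrt Q\,(\sqrt Qf)' .$$

**Lemma 1 (Reduction).** *For almost every covariance and every $N\ge1$, (1) has exactly one solution. It is $X_i=m_i+f_N(r;\sigma_i)(z_i-rm_i)$, where*

$$f_N\in\mathcal P_N,\qquad f_N(1)=1,\qquad Lf_N\perp\mathcal P_{N-1}\ \text{ in }L^2(\pi). \tag{2}$$

All proofs are in the supplementary material. The true one-step map is $m_i+\sigma_iz_i$. The stationary one is therefore the true map followed by

$$G_N(x)_i=m_i+\kappa_N(\sigma_i)(x_i-m_i),\qquad \kappa_N(\sigma)=f_N(0;\sigma)/\sigma .$$

The slope $\kappa_N$ is 1 for an exact sampler and 0 for a regressor. Each direction contributes $\varepsilon_N^2=\int (Lf_N)^2Q^{-1}d\pi$ to the training residual $\mathbb E_\pi\|R\|^2$.

### 3.2 Selection criterion

Let $\omega$ be the equilibrium measure of $E$ and $\operatorname{cap}E$ its logarithmic capacity. The Green's function

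$$g(z)=\int\log|z-x|\,d\omega(x)-\log\operatorname{cap}E$$

is continuous on $\mathbb C$, zero on $E$ and positive elsewhere. By the Bernstein–Walsh inequality, a polynomial of degree $k$ that is bounded by 1 on $E$ is bounded by $e^{kg}$ everywhere [16]. For an interval,

$$E=[a,b]:\qquad g(z)=\operatorname{arcosh}\frac{|z-a|+|z-b|}{b-a}. \tag{3}$$

The variance $Q$ is smallest at the *waist* $w=1/(1+\sigma^2)$. It vanishes at $s=w+i\sigma w$ and at $\bar s$, which lie on the circle with diameter $[0,1]$.

**Definition 1.** The *heights* of the singularity and of the gaps before and after the waist are

$$h_s=g(s),\qquad h_0=\max_{[0,w]}g,\qquad h_1=\max_{[w,1]}g .$$

**Theorem 1 (Selected map).** *For almost every $\sigma>0$,*

$$\lim_{N\to\infty}\tfrac1N\log|\kappa_N|=\max(h_s,h_0)-\max(h_s,h_1),\qquad \varepsilon_N\le e^{-N\max(h_s,h_1)+o(N)}. \tag{4}$$

*For every $\sigma$ with $h_s>\max(h_0,h_1)$, (2) is uniquely solvable for large $N$, and*

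$$|\kappa_N-1|\le e^{-N(h_s-\max(h_0,h_1))+o(N)}. \tag{5}$$

When one height strictly exceeds the other two, it decides the outcome:

| Largest height | Slope | One-step samples |
|---|---|---|
| $h_s$ (singularity) | $\kappa_N\to1$ | become exact |
| $h_1$ (gap after the waist) | $\kappa_N\to0$ | collapse to the mean |
| $h_0$ (gap before the waist) | $\lvert\kappa_N\rvert\to\infty$ | explode |

The mean is exact and the residual tends to zero in all three cases. The heights depend on the sampler only through $E$, so redistributing the pairs within $E$ cannot change the outcome.

A limiting case shows the mechanism. When a strip shrinks to the corner, (2) becomes $Lf_N=O(r^N)$. The solution is the Taylor polynomial of $Q^{-1/2}$ divided by its value at $r=1$. The radius of convergence is $|s|<1$, so the model normalizes itself by a divergent series. For $\sigma=1$ the series begins $1+r+\frac12r^2-\frac12r^3-\frac{13}8r^4-\frac{17}8r^5$, and $\kappa_1,\dots,\kappa_5$ equal $\frac12,\frac25,\frac12,\frac83,-\frac47$.

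### 3.3 Consequences for a partial bridge

**Failure 1: collapse.** Define

$$\delta_*(\sigma)=\frac{2}{2+(1+\sigma^2)^{-1/2}}\in\left(\tfrac23,1\right).$$

**Corollary 1 (Critical length).** *Let $E=[0,\delta]$ with $\delta<1$. Then $\kappa_N\to1$ if $\delta>\delta_*(\sigma)$, and $\kappa_N\to0$ for almost every $\sigma$ with $\delta<\delta_*(\sigma)$.*

*Hence, for almost every covariance, $G_N$ converges to the orthogonal projection onto the affine subspace through $m$ spanned by the directions with*

$$\sigma_i^2<\frac{\delta^2}{4(1-\delta)^2}-1 .$$

*If $\delta\le2/3$, this limit is the constant $m$. The mean-square one-step error then tends to $\operatorname{tr}\Sigma$, while $\mathbb E_\pi\|R\|^2\le e^{-2Ng(1)+o(N)}$.*

The bridge criterion of [1] bounds the mean-square error by a constant times $\mathbb E_\pi\|R\|^2$. Cor. 1 shows that it cannot extend to these strips, even for stationary points of polynomial models. For the length $\delta=0.3$ used in [1], the constant would have to exceed $126^N$ for large $N$.

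**Failure 2: divergence.** For the dynamics, take $d=1$ and $u=z\sum_k\theta_k\phi_k(r)$, where $\phi_1,\dots,\phi_N$ is a basis of $\mathcal P_{N-1}$. Training follows $\dot\theta_k=-\mathbb E[\phi_kz_r(u-T)]$. Changing the basis amounts to changing a fixed positive definite preconditioner. This update involves only second moments, and its stationary points solve (2), so the data need not be Gaussian.

**Theorem 2 (Training on a strip).** *Consider this scalar model with any centered data of variance $\sigma^2\in(0,\infty)$, and let $\pi$ be uniform on $[0,\delta]$.*

*(i) If $\delta>\delta_*(\sigma)$, then for every large $N$ some basis makes training converge from every initialization, and $\kappa_N\to1$.*

*(ii) If $\delta<\delta_*(\sigma)$, there are $K,c>0$ such that any $K$ consecutive sufficiently large degrees include both of the following:*

- *a degree at which, for every basis, $\theta$ diverges exponentially from almost every initialization;*
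- *a degree at which, for some basis, training converges from every initialization to a sampler with $0<\kappa_N\le e^{-cN}$.*

The two failures have a common cause. The denominator of $\kappa_N$ is a positive multiple of the determinant of the training dynamics. Below the threshold it oscillates with an amplitude that outgrows the numerator. Its size produces collapse, and its negative values produce divergence.

## 4. Sampling without an isthmus

Cor. 1 suggests that only the full edge serves every variance. This is true when the training set contains an end of the edge, and false in general.

**Corollary 2 (Placement).**

*(i) If $E=[0,1]$, then $\kappa_N\to1$ for every $\sigma$.*

*(ii) Let $E\ne[0,1]$. If $0\in E$, then $\kappa_N\to0$ for almost every sufficiently large $\sigma$. If $1\in E$, then $|\kappa_N|\to\infty$ for almost every sufficiently small $\sigma$.*

*(iii) An interval $E=[a,b]$ gives $\kappa_N\to1$ for every $\sigma$ if and only if $a+b=1$.*

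For example, $E=[0.49,0.51]$ touches neither the corner nor the diagonal, and the bound of [1] is void for it. Its stationary one-step map still converges exponentially to the true one, for almost every covariance. The reason is geometric: the ellipse with foci $0.49$ and $0.51$ through $0$ and $1$ lies inside the circle that carries the singularities.

Now move any share of the pairs to $[0,0.01]$, keeping the rest. By (ii), directions of large variance collapse. Supervising jumps next to the one-step jump can thus destroy an asymptotically exact sampler.

## 5. Conclusion

For polynomial models of Gaussian data trained on the landing edge, the Green's function of the training set determines the exponential rate of the map that an island leaves free. It gives the critical length of a partial bridge and the sign of the error. It also shows that some islands need no bridge.

These are population results as the degree grows. We do not treat finite samples, adaptive loss weights, or parameters shared across end times, and we claim no threshold for deep networks. Polynomial extrapolation amplifies noise [12], so Cor. 2(iii) is not a practical recommendation.

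## Supplementary material

Constants $c,C>0$ may change from line to line and never depend on the degree.

### S1. Classical facts

Let $P_k$ be the orthogonal polynomial of degree $k$ for $\pi$, with leading coefficient $(\operatorname{cap}E)^{-k}$.

**(F1) Zeros and ratios [13, Ch. 3].** The zeros of $P_k$ are simple and lie in $[0,1]$. Each gap of $\operatorname{supp}\pi$ contains at most one, so boundedly many lie outside $E$. The three-term recurrence and interlacing give

$$(\operatorname{cap}E)\,\frac{P_{k+1}(z)}{P_k(z)}=z-\beta_k-\sum_l\frac{\alpha_{kl}}{z-x_{kl}},$$

where the $x_{kl}$ are the zeros of $P_k$, $\beta_k\in[0,1]$, $\alpha_{kl}>0$ and $\sum_l\alpha_{kl}\le1$. The right side is uniformly bounded on compact subsets of $\mathbb C\setminus\mathbb R$. In the upper half-plane its imaginary part is at least $\operatorname{Im}z$.

**(F2) Regularity [14, Chs. 3–4; 15].** By Widom's criterion, our samplers satisfy $\|P_k\|_{L^2(\pi)}=e^{o(k)}$, and the empirical measure of the zeros converges weakly to $\omega$. Thus $k^{-1}\log|P_k|\to g$ off $[0,1]$, and for every compact $K\subset\mathbb C$,

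$$\max_K|P_k|\le e^{k\max_Kg+o(k)} .$$

Equality holds for a nondegenerate real interval $K$. To see this, apply the Bernstein–Walsh inequality for $K$ at $x+i\eta$, where $x$ maximizes $g$ on $K$, and let $\eta\downarrow0$.

**(F3) Two-constants theorem [16].** Let $F$ be holomorphic with $|F|\le1$ on an open disc. Let $K,K'$ be compact subsets of the disc, with $K$ a nondegenerate segment. Then $\max_{K'}|F|\le(\max_K|F|)^\vartheta$, where $\vartheta>0$ is independent of $F$.

**(F4) Cartan's estimate [17, Lecture 11].** Let $F$ be holomorphic with $|F|\le M$ on $|z-z_0|\le2e\ell$, with $F(z_0)\neq0$, and let $0<\eta<1/2$. On $|z-z_0|\le\ell$, outside discs whose radii sum to at most $\eta\ell$,

$$\log\frac{|F(z)|}{|F(z_0)|}\ge-C\log\frac1\eta\,\log\frac M{|F(z_0)|},$$

with an absolute constant $C$.

### S2. Proof of Lemma 1

Put $\xi=z-rm$, and write $Q_i$ for $Q$ at $\sigma_i$. Gaussian conditioning gives $v_i=m_i+Q_i'\xi_i/(2Q_i)$. The variables $\xi_i/\sqrt{Q_i}$ are therefore constant along the flow. At each $r$ they are independent standard Gaussians.

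For a multi-index $\alpha$, use the monic Hermite polynomials to define

$$q_\alpha=\prod_iQ_i^{\alpha_i},\qquad H_\alpha=\sqrt{q_\alpha}\,\prod_i\mathrm{He}_{\alpha_i}\big(\xi_i/\sqrt{Q_i}\big).$$

By parity, $H_\alpha$ is a polynomial of total degree $|\alpha|$ in $(z,r)$. It equals $\xi^\alpha$ plus terms of lower degree in $\xi$. Hence the $r^kH_\alpha$ with $k+|\alpha|\le N$ form a basis of the polynomials of total degree at most $N$. Moreover,

$$\mathbb E[H_\alpha H_\beta\mid r]=\alpha!\,q_\alpha\mathbf 1_{\alpha=\beta},\qquad(\partial_r+v\cdot\nabla)H_\alpha=\frac{q_\alpha'}{2q_\alpha}H_\alpha .$$

Write $X_i=\sum_\alpha c_{i\alpha}(r)H_\alpha$. Then (1) splits into the conditions

$$q_\alpha c_{i\alpha}'+\tfrac12q_\alpha'c_{i\alpha}\perp\mathcal P_{N-|\alpha|}.$$

Here $c_{i\alpha}$ is an unknown element of $(1-r)\mathcal P_{N-|\alpha|}$ plus a fixed term. The fixed term is $rm_i$ for $\alpha=0$, is $1$ for $\alpha=e_i$, and is zero otherwise.

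Each condition is a square linear system whose determinant is a polynomial in $\sigma_1^2,\dots,\sigma_d^2$. When all $\sigma_i=0$, the operator sends $(1-r)^{k+1}$ to $-(k+1+|\alpha|)(1-r)^{2|\alpha|+k}$. The matrix is then a positive definite Gram matrix times an invertible diagonal matrix. So none of these countably many polynomials is identically zero, and all the systems are nonsingular outside one null set.

For $\alpha=0$ the solution is $c_{i0}=m_i$. For $\alpha=e_i$ the system is (2). The other systems are homogeneous and have solution zero. ∎

### S3. Solving the reduced equation

The operator $L$ sends $r^k$ to a polynomial with leading term $(k+1)(1+\sigma^2)r^{k+1}$. There are therefore a unique constant $\mu_k$ and a unique $\psi_k\in\mathcal P_{k-1}$ with $P_k=\mu_k+L\psi_k$, where $\psi_0=0$. Set

$$Y_N=\mu_N\psi_{N+1}-\mu_{N+1}\psi_N,\qquad S_N=LY_N=\mu_NP_{N+1}-\mu_{N+1}P_N,\qquad W_N=\sqrt Q\,Y_N .$$

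With $f_N=1+(1-r)a$, problem (2) is a linear system for $a\in\mathcal P_{N-1}$. Its matrix $A$ represents the bilinear form

$$\mathcal A(\phi,a)=\int\phi\,L\big((r-1)a\big)\,d\pi .$$

The sign of $\det A$ does not depend on the basis.

**Lemma S1.** *The numbers $\det A$ and $W_N(1)$ have the same sign. If they are nonzero, then*

$$\kappa_N=\frac{W_N(0)}{W_N(1)},\qquad\varepsilon_N=\frac{\sigma\,\|S_N/\sqrt Q\|_{L^2(\pi)}}{|W_N(1)|}.$$

*Proof.* Consider two bases of the space of pairs $(\mu,f)\in\mathbb R\times\mathcal P_N$. The first is $(1,0)$, $(0,1)$, followed by $(0,(r-1)P_k)$ for $0\le k<N$. The second is $(\mu_k,\psi_k)$ for $0\le k\le N+1$. The isomorphism $(\mu,f)\mapsto\mu+Lf$ sends each basis to polynomials of degrees $0,\dots,N+1$ with positive leading coefficients. The bases therefore have the same orientation.

Evaluate the functionals $\mu$, $f(1)$ and $\int P_j(\mu+Lf)\,d\pi$, $0\le j<N$, on each basis. The first determinant is $\det A$. By orthogonality, the second is $Y_N(1)\prod_{j<N}\|P_j\|^2$. This proves the claim about signs.

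Since $S_N\perp\mathcal P_{N-1}$, the solution of (2) is $Y_N/Y_N(1)$. The formulas follow from $Q(0)=1$ and $Q(1)=\sigma^2$. ∎

We next write $W_N$ as an integral. Put $b=\sigma w$ and $s_\pm=w\pm ib=1/(1\mp i\sigma)$, so that $Q=((r-w)^2+b^2)/w$. Define

$$V_k^\pm=\gamma\int_0^1P_k(w\pm iby)\frac{dy}{\sqrt{1-y^2}},\qquad\text{where}\quad\gamma\int_0^1\frac{dy}{\sqrt{1-y^2}}=\frac12 .$$

On the segment from $s_-$ to $s_+$, $Q$ is positive except at the ends, where it vanishes. Integrating $(P_k-\mu_k)/\sqrt Q=(\sqrt Q\psi_k)'$ along this segment gives $\mu_k=V_k^++V_k^-$.

Integrating $W_N'=S_N/\sqrt Q$ from $s_+$ to $w$, and then along the real axis, gives

$$W_N(x)=\mu_NJ_{N+1}(x)-\mu_{N+1}J_N(x),\qquad J_k(x)=-\frac{i\sqrt w}{\gamma}V_k^++\int_w^x\frac{P_k}{\sqrt Q}\,dr. \tag{S1}$$

Since $V_k^-=\overline{V_k^+}$, the value at the waist is

$$W_N(w)=\frac{2\sqrt w}{\gamma}\operatorname{Im}\big(\overline{V_N^+}\,V_{N+1}^+\big). \tag{S2}$$

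### S4. Proof of Theorem 1

We first estimate the contribution of the singularity. The formulas for $w$, $b$, $s_\pm$ and $V_k^\pm$ extend holomorphically to complex $\sigma$ near any $\sigma_0>0$.

**Lemma S2.** *Uniformly for $\sigma$ in a small closed disc $D$ centered at $\sigma_0$,*

$$V_k^\pm=k^{-1/2}P_k(s_\pm)\,\big(a_\pm(\sigma)+o(1)\big),$$

*where $a_\pm$ is continuous and nowhere zero.*

*Proof.* For real $\sigma$ and $x\in[0,1]$, we have $|w\pm iby-x|^2=(w-x)^2+b^2y^2$. For $y\le1/2$, this modulus is at most a fixed fraction, less than one, of its value at $y=1$. For $y\ge1/2$, its logarithmic derivative in $y$ is at least $c$. Both bounds are uniform in $x$, and they persist on a small disc by compactness. Multiplying over the zeros of $P_k$ gives

$$|P_k(w\pm iby)/P_k(s_\pm)|\le e^{-ck(1-y)}\qquad(0\le y\le1).$$

Substitute $y=1-\tau/k$. By (F2), the ratio converges to $e^{-\tau\ell_\pm}$, uniformly for bounded $\tau$ and $\sigma\in D$, where

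$$\ell_\pm=\int\frac{\pm ib}{s_\pm-x}\,d\omega(x),\qquad\operatorname{Re}\ell_\pm\ge c .$$

Dominated convergence, with majorant $\tau^{-1/2}e^{-c\tau}$, proves the claim with $a_\pm=\gamma\,\Gamma(\tfrac12)(2\ell_\pm)^{-1/2}$. ∎

Let $\zeta_N^\pm=V_{N+1}^\pm/V_N^\pm$. By Lemma S2 and (F1), these ratios are bounded on $D$ for large $N$. For real $\sigma$ they are complex conjugates, and $\operatorname{Im}\zeta_N^+\ge c$. With (F2) and (S2), we obtain for every $\sigma>0$

$$|V_N^\pm|=e^{Nh_s+o(N)},\qquad W_N(w)=e^{2Nh_s+o(N)}>0. \tag{S3}$$

For $j\in\{0,1\}$, (S1) and (F2) also give

$$|W_N(j)-W_N(w)|\le e^{N(h_s+h_j)+o(N)}. \tag{S4}$$

It remains to exclude cancellation when a gap dominates. Note that $g(w+iby)$ increases strictly in $y\ge0$. Thus $h_j\ge h_s$ implies $h_j>g(w)$, and $h_j$ is then locally constant in $\sigma$.

**Lemma S3.** *Let $j\in\{0,1\}$. For almost every $\sigma$ with $h_j>h_s$, we have $|W_N(j)|=e^{N(h_s+h_j)+o(N)}$.*

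*Proof.* Fix $\sigma_0$ with $h:=h_j>h_s$. By a countable covering, it suffices to prove the claim almost everywhere near $\sigma_0$. Let $w_0$ be its waist and $I$ the interval between $w_0$ and $j$. On a small closed disc $D$ centered at $\sigma_0$, define

$$B_k(\sigma)=\int_{w_0}^j\frac{P_k}{\sqrt Q}\,dr,\qquad M_k=\max_I|P_k|=e^{kh+o(k)} .$$

Call a sequence $F_k$ of holomorphic functions on $D$ *non-negligible* if it is uniformly bounded and, for large $k$, has $\max|F_k|\ge k^{-C}$ on a fixed compact subset of the interior. By (F3), the same lower bound then holds on every fixed interior segment, with another $C$.

*Step 1: $B_k/M_k$ is non-negligible.* It is clearly bounded. Let $\chi=r^2/Q$ at $\sigma=\sigma_0$. There, the $n$-th derivative of $Q^{-1/2}$ with respect to $\sigma^2$ is a nonzero constant times $\chi^nQ^{-1/2}$. For polynomials $U$ of bounded degree and bounded coefficients, Cauchy's estimates therefore give

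$$\Big|\int_IP_k\,U(\chi)\,Q^{-1/2}\,dr\Big|\le C\max_{D'}|B_k|, \tag{S5}$$

where $D'$ is the concentric disc of half the radius.

Since $\chi'=2r(1-r)/Q^2$, the function $\chi$ increases on $[0,1]$, and $|\chi(r)-\chi(x)|\ge c|r-x|^2$. Take $U(\chi)=\pm\prod_l(\chi-\chi(x_l))$. The points $x_l$ are the zeros of $P_k$ outside $E$, together with at most one point from each component of $E$. Choose these extra points and the sign so that $P_kU(\chi)\ge0$ on $[0,1]\setminus E$. By (F1), the number of factors is bounded.

By Markov's inequality for polynomials, $|P_k|\ge M_k/2$ on a subinterval of $I$ of length $ck^{-2}$. For large $k$ this subinterval misses $E$, where $|P_k|\le e^{o(k)}$. On at least half of it, every $|r-x_l|$ is at least a constant times $k^{-2}$. The integral in (S5) is thus at least $k^{-C}M_k-e^{o(k)}$, which proves Step 1.

*Step 2: a normalized form of $W_N(j)$.* Formula (S1) extends $J_k=J_k(j)$ and $W_N(j)$ holomorphically to $D$. The difference $J_k-B_k$ involves $P_k$ only near the segment from $w_0$ to $s_+(\sigma_0)$. On that segment $g\le h_s(\sigma_0)<h$. For a small enough disc, (F2) gives $|J_k-B_k|\le e^{-ck}M_k$ for large $k$.

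Put $M=\max(M_N,M_{N+1})$ and $Z_N^\pm=(J_{N+1}-\zeta_N^\pm J_N)/M$. Both sequences are bounded on $D$. For real $\sigma$, the $B_k$ are real and $|\operatorname{Im}\zeta_N^-|\ge c$, so

$$|B_{N+1}-\zeta_N^-B_N|\ge c\,(|B_N|+|B_{N+1}|).$$

Step 1, applied on a real segment, shows that $Z_N^-$ is non-negligible. By (S1),

$$F_N:=\frac{W_N(j)}{MV_N^-}=Z_N^-+\frac{V_N^+}{V_N^-}\,Z_N^+ .$$

By Lemma S2, $|V_N^+/V_N^-|$ is at most $C$ times the product, over the zeros $x$ of $P_N$, of

$$\left|\frac{s_+-x}{s_--x}\right|=\left|\frac{1+i\sigma}{1-i\sigma}\right|\,\left|\frac{1-x+i\sigma x}{1-x-i\sigma x}\right| .$$

Both factors on the right equal 1 for real $\sigma$. For $\operatorname{Im}\sigma>0$, the first is less than 1 and the second is at most 1. It follows that:

- $|F_N|\le C$ on the closed upper half-disc $D^+$;
- $|F_N|\le Ce^{CN|\operatorname{Im}\sigma|}$ on $D$;
- $\max|F_N|\ge N^{-C}$ on a fixed segment in the interior of $D^+$, because $V_N^+/V_N^-$ is exponentially small there.

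*Step 3: $F_N$ is rarely small on the real line.* Let $\Lambda$ be the middle half of the real diameter of $D$. Apply the sub-mean-value inequality for $\log|F_N|$ in $D^+$ at the maximum point from the third item. Harmonic measure from that point has a density bounded below on $\Lambda$, uniformly in $N$. With the first item, this yields

$$\int_\Lambda\max(0,-\log|F_N|)\,d\sigma\le C\log N .$$

Divide $\Lambda$ into $\lceil\sqrt N\rceil$ pieces of equal length $\ell$. Each piece contains a point where $\log|F_N|\ge-C\sqrt N\log N$. On the disc of radius $2e\ell$ around that point, the second item gives $\log|F_N|\le C\sqrt N$. Apply (F4) to each piece with $\eta=N^{-2}$. Outside a subset of $\Lambda$ of measure $O(N^{-2})$,

$$\log|F_N|\ge-C\sqrt N\log^2N .$$

By the Borel–Cantelli lemma, $\log|F_N|=o(N)$ almost everywhere on $\Lambda$. Finally, $M|V_N^-|=e^{N(h+h_s)+o(N)}$ by (S3). ∎

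We can now finish the proof of Theorem 1. The function $h_s$ is real-analytic in $\sigma$, and it is not constant. Otherwise $g(z)-\log|z-\frac12|$ would be constant on the circle with diameter $[0,1]$. It would then be constant outside the circle, where it is bounded and harmonic. All moments of $\omega$ about $\frac12$ would vanish, making $\omega$ a point mass, which is impossible.

Since $h_j$ is constant near any tie $h_j=h_s$, the ties form a null set. Combining (S3) and (S4) when $h_j<h_s$ with Lemma S3 when $h_j>h_s$ gives, almost everywhere,

$$\tfrac1N\log|W_N(j)|\to h_s+\max(h_s,h_j).$$

Also, $\|S_N\|_{L^2(\pi)}\le e^{Nh_s+o(N)}$ by (F2) and (S3). Lemma S1 now gives (4). Statement (5) needs only Lemma S1, (S3) and (S4), which hold for every $\sigma$. ∎

### S5. Proofs of the corollaries

*Corollary 1.* For $E=[0,\delta]$, we have $h_0=g(w)<h_s$ and $h_1=g(1)$. Put $\rho=|s|=\sqrt w<1$. By (3), $h_s-h_1$ has the sign of $|s-\delta|-(2-\delta-\rho)$. Both terms are positive, and $|s-\delta|^2=\rho^2-2\delta\rho^2+\delta^2$. Hence

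$$|s-\delta|^2-(2-\delta-\rho)^2=2(1-\rho)\big(\delta(2+\rho)-2\big),$$

so $h_s-h_1$ has the sign of $\delta-\delta_*$. Apply Theorem 1 in each direction, and solve $\delta>\delta_*(\sigma)$ for $\sigma^2$. ∎

*Corollary 2.* (i) Here $h_0=h_1=0<h_s$.

(ii) Suppose $0\in E$ and let $\sigma\to\infty$. Then $s,w\to0$, so $h_s,h_0\to0$ and $h_1\to\max_{[0,1]}g>0$. If $1\in E$, let $\sigma\to0$ and exchange the roles of $h_0$ and $h_1$.

(iii) Suppose $a+b=1$. Because $s$ is not real,

$$|s-a|+|s-b|>|2s-1|=1=\max_{x\in[0,1]}\big(|x-a|+|x-b|\big).$$

By (3), $h_s>\max(h_0,h_1)$ for every $\sigma$, and (5) applies.

If $a+b<1$, then $g(1)>g(0)$. As $\sigma\to\infty$, both $h_s$ and $h_0$ tend to $g(0)$, while $h_1\ge g(1)$. So (4) gives collapse for almost every large $\sigma$. If $a+b>1$, the same argument with $\sigma\to0$ gives explosion. ∎

### S6. Proof of Theorem 2

Write $u=a(r)z$ and $f=1+(1-r)a$. Then $T-u=f'z_r+fv_{\rm c}$. For any centered data, $\mathbb Ez_r^2=Q$ and $\mathbb Ez_rv_{\rm c}=Q'/2$. Training is therefore $\dot\theta_k=\int\phi_kLf\,d\pi$, that is, $\dot\theta=-A\theta+\text{const}$.

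*Negative determinant.* If $W_N(1)<0$, Lemma S1 shows that $A$ has a negative real eigenvalue in every basis. Pairing with a left eigenvector gives exponential divergence from every initialization outside an affine hyperplane.

*Positive determinant.* Suppose $W_N(1)>0$. With $U=\sqrt Q\,a$, integration by parts gives

$$2\delta\,\mathcal A(a,a)=\int_0^\delta U^2\,dr+U(0)^2-(1-\delta)U(\delta)^2 .$$

Every subspace of dimension at least two contains a nonzero $a$ with $a(\delta)=0$, and hence with $\mathcal A(a,a)>0$. The hyperplane $\{\phi:\mathcal A(\phi,a)=0\}$ is complementary to $a$, and the form is block triangular in this splitting. Its determinant on the hyperplane is thus positive again.

Repeating this down to dimension one gives a basis in which $A$ is triangular with positive diagonal. In that basis, training converges from every initialization.

*Part (i).* Here $h_s>\max(h_0,h_1)$. By (S3) and (S4), $W_N(1)>0$ for large $N$, and (5) gives $\kappa_N\to1$.

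*Part (ii).* Here $h_0<h_s<h_1=g(1)$. The $P_k$ are rescaled Legendre polynomials. Locally uniformly off $[0,\delta]$, they satisfy [13, §8.21]

$$P_{k+1}(z)/P_k(z)\to\varphi(z)=x+\sqrt{x^2-1},\qquad x=2z/\delta-1,$$

where $|\varphi|=e^g$. The value $\varphi(1)$ is real, and $\varphi(s)$ is not.

On $[0,1]$, $g$ is maximal only at 1, and $P_k$ is positive near 1. Any fixed neighborhood of 1 therefore dominates $B_k=\int_w^1P_kQ^{-1/2}dr$. It follows that

$$B_k=e^{kh_1+o(k)}>0,\qquad B_{k+1}/B_k\to\varphi(1),\qquad J_k(1)/B_k\to1 .$$

Let $t_N$ be the cosine of the argument of $V_N^+(\varphi(1)-\varphi(s))$. By Lemma S2, $\zeta_N^+\to\varphi(s)$, so (S1) becomes

$$W_N(1)=2B_N\,|V_N^+|\,|\varphi(1)-\varphi(s)|\,\big(t_N+o(1)\big).$$

The increments of the argument converge to $\beta=\arg\varphi(s)$, and $e^{i\beta}\ne\pm1$. Over $K$ consecutive integers $n$, the averages of $\cos(\psi+n\beta)$ and of its square tend to $0$ and $\frac12$ as $K\to\infty$, uniformly in $\psi$. For a fixed large $K$, the positive and negative parts of the cosine thus each have average at least $\frac15$.

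Every sufficiently late block of $K$ degrees therefore contains one with $t_N\le-\frac16$ and one with $t_N\ge\frac16$. At the first, $W_N(1)<0$, and training diverges in every basis. At the second, $W_N(1)=e^{N(h_s+h_1)+o(N)}>0$, and training converges in some basis. By (S3) and (S4), $W_N(0)=e^{2Nh_s+o(N)}>0$. Hence $\kappa_N=e^{-N(h_1-h_s)+o(N)}$ at these degrees. ∎
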